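\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[sc,center,compact,noindentafter,medium]{titlesec}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{proposition}{\normalfont\scshape Proposition}[section]
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1:}}
\newcommand{\refitem}[1]{\par\smallskip\noindent\textsc{#1}}

\begin{document}

\begin{center}
{\LARGE\textsc{a short proof of asymptotic normality for the\\[2pt]
autoregressive conditional duration model}}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
Abstract
\end{center}

Cavaliere, Mikosch, Rahbek and Vilandt (2023) prove that the exponential QMLE
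of the ACD(1,1) model, computed from the random number of durations in $[0,T]$,
is consistent and asymptotically normal when the durations have finite mean. We
give a short proof that uses no result from GARCH theory. One application of
Jensen's inequality bounds the squared score and the Hessian in terms of the
conditional duration at a slightly larger parameter, so the finite mean
supplies all the integrability that is needed. The proof requires no third
derivatives, functional central limit theorem, Markov chain theory or density
for the innovations. We also correct the scalar factor in the limiting
covariance.

\section{Introduction}

\textsc{The autoregressive conditional duration} (ACD) model of Engle and
Russell (1998) describes the waiting times $x_i=t_i-t_{i-1}$ between events at
$0=t_0<t_1<\cdots$. With true parameter $\theta_0=(\omega_0,\alpha_0,\beta_0)'$,
\begin{equation}\label{model}
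x_i=\psi_i^0\varepsilon_i,\qquad
\psi_{i+1}^0=\omega_0+\alpha_0x_i+\beta_0\psi_i^0,\qquad i\ge1,
\end{equation}
where the $\varepsilon_i$ are positive and i.i.d.\ with mean one. For
$\theta=(\omega,\alpha,\beta)'\in\Theta\subseteq(0,\infty)^3$, the exponential
quasi log-likelihood of the first $n$ durations is
\begin{equation}\label{lik}
L_n(\theta)=-\sum_{i=1}^n\ell_i(\theta),\qquad
\ell_i(\theta)=\log\psi_i(\theta)+\frac{x_i}{\psi_i(\theta)},\qquad
\psi_i(\theta)=\omega+\alpha x_{i-1}+\beta\psi_{i-1}(\theta),
\end{equation}
with fixed nonnegative initial values $x_0$ and $\psi_0(\theta)$. We let
$\psi_1^0$ be any positive random variable, which covers both
$\psi_1^0=\psi_1(\theta_0)$ and a stationary start. The sample consists of the
$n(T)=\max\{n\ge0:t_n\le T\}$ durations completed by time $T$, and the quasi
maximum likelihood estimator (QMLE) maximizes $L_{n(T)}$.

Engle and Russell took their limit theory from the GARCH results of Lee and
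Hansen (1994), in which the sample size is not random. Cavaliere, Mikosch,
Rahbek and Vilandt (2023, CMRV below; published in revised form in 2025) pointed
out this gap and closed it for $\alpha_0+\beta_0<1$. They prove a general lemma
that requires a functional central limit theorem (CLT) for the score, a law of
large numbers for the Hessian and a uniform bound on third derivatives. These
conditions are then obtained from Lee and Hansen (1994), Meitz and Saikkonen
(2008) and Jensen and Rahbek (2004, 2007). One could instead add a random-index
argument to the GARCH proofs of Berkes, Horv\'ath and Kokoszka (2003), Francq
and Zako\"ian (2004) or Straumann and Mikosch (2006). On either route, much of
the work lies in moment estimates for the ratios
$\psi_i(\theta_0)/\psi_i(\theta)$ and $\partial^r\psi_i(\theta)/\psi_i(\theta)$,
where $\partial^r$ denotes derivatives of order $r$ in $\theta$.

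This note replaces those estimates by one inequality. In the stationary model,
the lag-$d$ term of $\psi_i(\theta)$ is positive and homogeneous of degree $d$
in $\theta$. Consequently, for $\lambda>1$, each of the ratios above is bounded
near $\theta_0$ by a multiple of $\psi_i(\lambda\theta)/\psi_i(\theta)$, and
Jensen's inequality gives
\[
\left(\frac{\psi_i(\lambda\theta)}{\psi_i(\theta)}\right)^{3}
\le\frac{\psi_i(\lambda^3\theta)}{\psi_i(\theta)}
\le\frac{\psi_i(\lambda^3\theta)}{\omega}.
\]
The right-hand side is linear in past durations, so it has finite mean when
$\lambda^3\beta<1$. The rest of the proof needs only the ergodic theorem, the
ordinary martingale CLT and Kolmogorov's inequality.

This scaling argument is our contribution, and the other ideas are borrowed. Its
closest relatives are the interpolation bounds of Francq and Zako\"ian (2004),
based on $u/(1+u)\le u^s$, and of Robinson and Zaffaroni (2006), based on
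H\"older's inequality. The underlying log-convexity of sums with positive
coefficients is classical; see Kingman (1961). The comparison with a stationary
likelihood is standard in the GARCH papers above, and we follow Straumann and
Mikosch (2006) in avoiding third derivatives by a uniform ergodic theorem. The
local concavity argument is of the kind used by Jensen and Rahbek (2004) and
CMRV, and the renewal step is as in CMRV. The random-index CLT is R\'enyi's
(1957) argument for the theorem of Anscombe (1952). Durations with infinite mean
are not considered here; see Cavaliere et al.\ (2024) and Striaukas and Roth
(2026).

\section{Main result}

We assume throughout:

\smallskip\noindent
\begin{tabular}{ll}
(i) & the $\varepsilon_i$ are i.i.d.\ and positive, with $\E[\varepsilon_i]=1$
and $0<\sigma^2=\operatorname{Var}(\varepsilon_i)<\infty$;\\
(ii) & $\theta_0$ is an interior point of $\Theta$ and $\alpha_0+\beta_0<1$.
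\end{tabular}

\smallskip\noindent
These conditions follow from those of Theorem 2.1 in CMRV. Below, $|\cdot|$ is
the Euclidean norm, $C$ is a nonrandom constant that may change from line to
line, and parameter vectors are compared coordinatewise.

We first construct the stationary version of the model, as in Nelson (1990).
Extend $\{\varepsilon_i\}$ to an i.i.d.\ sequence indexed by $\mathbb Z$, let
$\F_i$ be generated by $\{\varepsilon_j:j\le i\}$, and put
\[
a_i=\alpha_0\varepsilon_i+\beta_0,\qquad
\psi_i^*=\omega_0\Big(1+\sum_{k\ge1}a_{i-1}\cdots a_{i-k}\Big),\qquad
x_i^*=\psi_i^*\varepsilon_i .
\]
These sequences are stationary and ergodic, and they satisfy (\ref{model}).
Since $\E[a_i]=\alpha_0+\beta_0<1$, both $\psi_i^*$ and $x_i^*$ have the finite
mean $\mu=\omega_0/(1-\alpha_0-\beta_0)$. For
$\theta\in\mathcal P=(0,\infty)\times[0,\infty)\times[0,1)$ define
\begin{equation}\label{series}
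\psi_i^*(\theta)=\sum_{d\ge1}\beta^{d-1}(\omega+\alpha x_{i-d}^*),\qquad
\ell_i^*(\theta)=\log\psi_i^*(\theta)+\frac{x_i^*}{\psi_i^*(\theta)}.
\end{equation}
The series has mean $(\omega+\alpha\mu)/(1-\beta)$. Its radius of convergence in
$\beta$ is therefore a.s.\ at least one, and it can be differentiated termwise.
It is $\F_{i-1}$-measurable and obeys the recursion in (\ref{lik}) with $x^*$ in
place of $x$. Iterating (\ref{model}) backwards shows that
$\psi_i^*(\theta_0)=\psi_i^*$. Finally, set
\[
\xi_i=\partial\ell_i^*(\theta_0),\qquad
\Omega_S=\E[\xi_i\xi_i'],\qquad
\Omega_I=\E[\partial^2\ell_i^*(\theta_0)].
\]
The following lemma shows that these moments exist, and is the key to the proof.

\begin{lemma}\label{key}
Fix $\lambda>1$ with $\lambda^4\beta_0<1$, and let
$K_0=\{\theta:\lambda^{-1}\theta_0\le\theta\le\lambda\theta_0\}$ and
$Y_i=\psi_i^*(\lambda^4\theta_0)$. Then
\[
|\xi_i|^2\le C(\varepsilon_i-1)^2\,Y_i,\qquad
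\sup_{\theta\in K_0}|\partial^2\ell_i^*(\theta)|\le C(1+\varepsilon_i)\,Y_i ,
\]
and both upper bounds have finite mean.
\end{lemma}

\begin{theorem}\label{main}
Under (i) and (ii), $\Omega_I$ is positive definite and
$\Omega_S=\sigma^2\Omega_I$. There is a nonrandom closed ball $B\subset\Theta$
centred at $\theta_0$ such that the maximizer $\hat\theta_T$ of $L_{n(T)}$ over
$B$ has the following properties as $T\to\infty$.

\smallskip\noindent
(a) Almost surely, for all large $T$, $L_{n(T)}$ is strictly concave on $B$, and
$\hat\theta_T$ is unique, lies in the interior of $B$ and solves
$\partial L_{n(T)}(\hat\theta_T)=0$.

\smallskip\noindent
(b) $\hat\theta_T\to\theta_0$ almost surely.

\smallskip\noindent
(c) $\sqrt T(\hat\theta_T-\theta_0)\overset{d}{\to}
N\big(0,\;\mu\,\Omega_I^{-1}\Omega_S\Omega_I^{-1}\big)$.
\end{theorem}

The maximizer in CMRV's theorem is the one supplied by their Lemma 2.1, namely
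the maximizer over a fixed neighbourhood of $\theta_0$. Theorem \ref{main} is
thus their result, with almost sure consistency and without a condition on the
density. The next statement goes beyond what they prove and is not used for the
theorem. It covers, in particular, every compact $\Theta\subset(0,\infty)^3$.

\begin{proposition}\label{global}
If in addition $\omega_L=\inf\{\omega:\theta\in\Theta\}>0$, then almost surely,
for all large $T$, $\hat\theta_T$ is the unique maximizer of $L_{n(T)}$ over all
of $\Theta$.
\end{proposition}

\begin{remark}
The 2023 version of CMRV prints $1/\mu$ where (c) has $\mu$. This is a slip.
Their own expansion shows that $\sqrt{n(T)}(\hat\theta_T-\theta_0)$ has limiting
covariance $\Omega_I^{-1}\Omega_S\Omega_I^{-1}$, and $T/n(T)\to\mu$. The sign
convention for $\Omega_I$ does not affect this matrix.
\end{remark}

\begin{remark}
As CMRV note, independence can be relaxed. Suppose that $\{\varepsilon_i\}$ is
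positive, stationary, ergodic and not constant, with
$\E[\varepsilon_i\mid\F_{i-1}]=1$ and $\E[\varepsilon_i^2\mid\F_{i-1}]\le C$. The
proofs below then apply as written, except that $\Omega_S=\sigma^2\Omega_I$ may
fail.
\end{remark}

\section*{References}

\refitem{Anscombe, F.J.} (1952) Large-sample theory of sequential estimation.
\emph{Proceedings of the Cambridge Philosophical Society}, 48:600--607.

\refitem{Berkes, I., Horv\'ath, L. and Kokoszka, P.} (2003) GARCH processes:
structure and estimation. \emph{Bernoulli}, 9:201--227.

\refitem{Billingsley, P.} (1961) The Lindeberg--L\'evy theorem for martingales.
\emph{Proceedings of the American Mathematical Society}, 12:788--792.

\refitem{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2023)
Asymptotics for the generalized autoregressive conditional duration model.
arXiv:2307.01779. Statement numbers in the text refer to this version.

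\refitem{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2024) Tail
behavior of ACD models and consequences for likelihood-based estimation.
\emph{Journal of Econometrics}, 238:105613.

\refitem{Cavaliere, G., Mikosch, T., Rahbek, A. and Vilandt, F.} (2025) A
comment on: ``Autoregressive conditional duration: a new model for irregularly
spaced transaction data''. \emph{Econometrica}, 93:719--729.

\refitem{Engle, R.F. and Russell, J.R.} (1998) Autoregressive conditional
duration: a new model for irregularly spaced transaction data.
\emph{Econometrica}, 66:1127--1162.

\refitem{Francq, C. and Zako\"ian, J.-M.} (2004) Maximum likelihood estimation
of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli}, 10:605--637.

\refitem{Jensen, S.T. and Rahbek, A.} (2004) Asymptotic inference for
nonstationary GARCH. \emph{Econometric Theory}, 20:1203--1226.

\refitem{Jensen, S.T. and Rahbek, A.} (2007) On the law of large numbers for
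(geometrically) ergodic Markov chains. \emph{Econometric Theory}, 23:761--766.

\refitem{Kingman, J.F.C.} (1961) A convexity property of positive matrices.
\emph{Quarterly Journal of Mathematics}, 12:283--284.

\refitem{Lee, S. and Hansen, B.} (1994) Asymptotic theory for the GARCH(1,1)
quasi-maximum likelihood estimator. \emph{Econometric Theory}, 10:29--52.

\refitem{Meitz, M. and Saikkonen, P.} (2008) Ergodicity, mixing, and existence
of moments of a class of Markov models with applications to GARCH and ACD
models. \emph{Econometric Theory}, 24:1291--1320.

\refitem{Nelson, D.B.} (1990) Stationarity and persistence in the GARCH(1,1)
model. \emph{Econometric Theory}, 6:318--334.

\refitem{Ranga Rao, R.} (1962) Relations between weak and uniform convergence of
measures with applications. \emph{Annals of Mathematical Statistics},
33:659--680.

\refitem{R\'enyi, A.} (1957) On the asymptotic distribution of the sum of a
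random number of independent random variables. \emph{Acta Mathematica Academiae
Scientiarum Hungaricae}, 8:193--199.

\refitem{Robinson, P.M. and Zaffaroni, P.} (2006) Pseudo-maximum likelihood
estimation of ARCH($\infty$) models. \emph{Annals of Statistics}, 34:1049--1074.

\refitem{Straumann, D. and Mikosch, T.} (2006) Quasi-maximum-likelihood
estimation in conditionally heteroscedastic time series: a stochastic recurrence
equations approach. \emph{Annals of Statistics}, 34:2449--2495.

\refitem{Striaukas, J. and Roth, J.G.} (2026) Inference for sparse
autoregressive conditional duration models with possibly infinite mean.
arXiv:2612.44858.

\appendix
\section*{Appendix}
\section{Proofs}

We use the following general facts.

\smallskip\noindent
(E) \emph{Ergodic theorem, uniform version} (Ranga Rao, 1962; see Theorem 2.7 in
Straumann and Mikosch, 2006). Let $\{f_i\}$ be a stationary ergodic sequence of
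random continuous functions on a compact set $K\subset\mathbb R^3$, with
$\E[\sup_K|f_1|]<\infty$. Then $\E[f_1]$ is continuous, and a.s.\
$n^{-1}\sum_{i\le n}f_i\to\E[f_1]$ uniformly on $K$.

\smallskip\noindent
(M) \emph{Martingale CLT} (Billingsley, 1961) \emph{and Kolmogorov's
inequality}. Let $M_n$ be the partial sums of a stationary ergodic sequence of
martingale differences with finite covariance matrix $\Sigma$. Then
$n^{-1/2}M_n\overset d\to N(0,\Sigma)$, and
$\Prob(\max_{j\le k}|M_{m+j}-M_m|>u)\le k\operatorname{tr}(\Sigma)/u^2$ for all
$m,k\ge0$ and $u>0$.

\subsection{Proof of Lemma \ref{key}}

Fix $i$ and $\theta\in K_0$, and write $x=x_i^*$ and
$\psi(\cdot)=\psi_i^*(\cdot)$, with $\psi$ alone meaning $\psi(\theta)$. The
$d$th term $p_d=\beta^{d-1}(\omega+\alpha x_{i-d}^*)$ of (\ref{series}) is
positive and homogeneous of degree $d$ in $\theta$. Hence
\[
R:=\frac{\psi(\lambda\theta)}{\psi(\theta)}
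=\sum_{d\ge1}\lambda^d\,\frac{p_d}{\psi}\ \ge\ 1 .
\]
The weights $p_d/\psi$ sum to one. Jensen's inequality, together with
$\lambda^3\theta\le\lambda^4\theta_0$ and $\psi\ge\omega\ge\omega_0/\lambda$,
gives
\begin{equation}\label{jensen}
R^3\le\sum_{d\ge1}\lambda^{3d}\,\frac{p_d}{\psi}
=\frac{\psi(\lambda^3\theta)}{\psi(\theta)}\le\frac{\lambda}{\omega_0}\,Y_i .
\end{equation}
The coordinates of $\theta$ are bounded away from zero on $K_0$, so
$|\partial p_d|+|\partial^2p_d|\le Cd^2p_d\le C\lambda^dp_d$. Moreover,
$\theta_0\le\lambda\theta$ implies
$x=\varepsilon_i\psi(\theta_0)\le\varepsilon_i\psi(\lambda\theta)$. Therefore
\[
\frac{|\partial\psi|}{\psi}\le CR,\qquad
\frac{|\partial^2\psi|}{\psi}\le CR,\qquad
\frac{x}{\psi}\le\varepsilon_iR .
\]
Insert these bounds into
\begin{equation}\label{derivs}
\partial\ell_i^*=\Big(1-\frac x\psi\Big)\frac{\partial\psi}{\psi},\qquad
\partial^2\ell_i^*=\Big(1-\frac x\psi\Big)\frac{\partial^2\psi}{\psi}
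+\Big(\frac{2x}{\psi}-1\Big)\frac{\partial\psi\,\partial\psi'}{\psi^2}.
\end{equation}
We obtain $|\partial^2\ell_i^*(\theta)|\le C(1+\varepsilon_i)R^3$. At
$\theta=\theta_0$, where $x/\psi=\varepsilon_i$, we also obtain
$|\xi_i|^2\le C(\varepsilon_i-1)^2R^2$. Both inequalities of the lemma now follow
from (\ref{jensen}) and $R\ge1$. The bounds are integrable by (i), because $Y_i$
is $\F_{i-1}$-measurable and has finite mean.\hfill$\square$

\subsection{Proof of Theorem \ref{main}}

We first study the maximizer of $L_n$ almost surely as $n\to\infty$, and then
set $n=n(T)$. All $O(\cdot)$ bounds hold almost surely, with random constants.

\step{Initial values}
We show that, for every compact $K\subset\mathcal P$, almost surely
\begin{equation}\label{init}
\sum_{i\ge1}|x_i-x_i^*|<\infty,\qquad
\sum_{i\ge1}\sup_K|\partial^r\ell_i-\partial^r\ell_i^*|<\infty,\quad r=0,1,2.
\end{equation}
Choose $\rho<1$ larger than $\alpha_0+\beta_0$ and than every $\beta$ occurring
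in $K$. By (\ref{model}),
$x_i-x_i^*=(\psi_1^0-\psi_1^*)a_1\cdots a_{i-1}\varepsilon_i$. This is
$O(\rho^i)$, since $\sum_i\rho^{-i}a_1\cdots a_{i-1}\varepsilon_i$ has finite
mean. Subtracting the recursions for $\psi_i(\theta)$ and $\psi_i^*(\theta)$
gives
\[
\psi_i(\theta)-\psi_i^*(\theta)
=\beta^{i-1}\big(\psi_1(\theta)-\psi_1^*(\theta)\big)
+\alpha\sum_{k=1}^{i-1}\beta^{i-1-k}(x_k-x_k^*).
\]
Each of these $i$ terms, with its first two derivatives, is $O(i^2\rho^i)$ on
$K$. So the vector
$V_i=(x_i,\psi_i(\theta),\partial\psi_i(\theta),\partial^2\psi_i(\theta))$ and
its starred version satisfy $\sup_K|V_i-V_i^*|=O(i^3\rho^i)$. Termwise
differentiation of (\ref{series}) shows that the stationary sequence
$\sup_K|V_i^*|$ has finite mean, so it is $O(i)$ by the Borel--Cantelli lemma.
By the formulas (\ref{derivs}), $\partial^r\ell_i$ and $\partial^r\ell_i^*$ are
the values at $V_i$ and $V_i^*$ of one function. Its gradient is at most
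$C(1+|V|^3)$ on the half-space $\psi\ge\min_K\omega$, which contains both
points. The mean value theorem thus bounds their difference by $O(i^6\rho^i)$,
and (\ref{init}) follows.

\step{Score and information}
Put $D_i=\partial\psi_i^*(\theta_0)/\psi_i^*$. By (\ref{derivs}) and Lemma
\ref{key}, $\xi_i=(1-\varepsilon_i)D_i$ is a stationary ergodic martingale
difference sequence with finite variance, and conditioning on $\F_{i-1}$ gives
$\Omega_I=\E[D_iD_i']$ and $\Omega_S=\sigma^2\Omega_I$.

To see that $\Omega_I$ is positive definite, let $z_i=(1,x_i^*,\psi_i^*)'$. We
claim that
\begin{equation}\label{indep}
c'z_i=0\text{ a.s.\ for all }i\quad\Longrightarrow\quad c=0 .
\end{equation}
Subtracting the conditional mean given $\F_{i-1}$ yields
$c_2\psi_i^*(\varepsilon_i-1)=0$, so $c_2=0$. The same operation applied to
$c'z_{i+1}=c_1+c_3(\omega_0+\alpha_0x_i^*+\beta_0\psi_i^*)$ yields $c_3=0$, and
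then $c_1=0$. If now $c'\Omega_Ic=0$, then $c'\partial\psi_i^*(\theta_0)=0$ a.s.\
for all $i$. Since
$\partial\psi_{i+1}^*(\theta_0)=z_i+\beta_0\,\partial\psi_i^*(\theta_0)$, we get
$c'z_i=0$, and hence $c=0$.

\step{The maximizer}
Let $M_n=\sum_{i\le n}\xi_i$ and $H(\theta)=\E[\partial^2\ell_i^*(\theta)]$. By
Lemma \ref{key}, (E) and (\ref{init}), $H$ is continuous on $K_0$ and, almost
surely,
\begin{equation}\label{lln}
\partial L_n(\theta_0)=-M_n+O(1)=o(n),\qquad
\sup_{K_0}\big|n^{-1}\partial^2L_n+H\big|\to0 .
\end{equation}
As $H(\theta_0)=\Omega_I$ is positive definite, there are $\kappa>0$ and a closed
ball $B\subset K_0\cap\Theta$ centred at $\theta_0$ on which $H\ge2\kappa I$. For
large $n$ we then have $-\partial^2L_n\ge\kappa nI$ on $B$, so $L_n$ is strictly
concave there and has a unique maximizer $\theta_0+h_n$. By Taylor's formula,
\[
0\le L_n(\theta_0+h_n)-L_n(\theta_0)
\le|\partial L_n(\theta_0)|\,|h_n|-\tfrac12\kappa n|h_n|^2 ,
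\]
so $|h_n|\le2|\partial L_n(\theta_0)|/(\kappa n)\to0$. Thus the maximizer is
eventually interior, and $\partial L_n$ vanishes at it. Integrating the Hessian
along the segment and using (\ref{lln}) gives, almost surely for large $n$,
\begin{equation}\label{linear}
\partial L_n(\theta_0)=nJ_nh_n,\qquad
J_n=-\frac1n\int_0^1\partial^2L_n(\theta_0+sh_n)\,ds\to\Omega_I .
\end{equation}

\step{The random sample size}
By the ergodic theorem and (\ref{init}), $t_n/n\to\mu$ a.s. Hence $n(T)$ is
finite and tends to infinity a.s. Since $\hat\theta_T=\theta_0+h_{n(T)}$, this
proves (a) and (b). Dividing $t_{n(T)}\le T<t_{n(T)+1}$ by $n(T)$ also shows that
$T/n(T)\to\mu$ a.s.

For (c), let $m=\lfloor T/\mu\rfloor$ and $k=\lfloor\delta T\rfloor$, where
$0<\delta<1/\mu$. On the event $|n(T)-m|\le k$ we have
$|M_{n(T)}-M_m|\le2\max_{j\le2k}|M_{m-k+j}-M_{m-k}|$. So for $\eta>0$, the
inequality in (M) gives
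\[
\Prob\big(|M_{n(T)}-M_m|>\eta\sqrt T\big)
\le\Prob\big(|n(T)-m|>k\big)+8\delta\operatorname{tr}(\Omega_S)/\eta^2 .
\]
Letting $T\to\infty$ and then $\delta\to0$ shows that
$M_{n(T)}-M_m=o_p(\sqrt T)$. By the CLT in (M) and by (\ref{lln}),
$T^{-1/2}\partial L_{n(T)}(\theta_0)\overset d\to N(0,\Omega_S/\mu)$. Finally,
(\ref{linear}) and Slutsky's theorem yield
\[
\sqrt T(\hat\theta_T-\theta_0)
=\frac{T}{n(T)}\,J_{n(T)}^{-1}\,\frac{\partial L_{n(T)}(\theta_0)}{\sqrt T}
\ \overset d\to\ N\big(0,\;\mu\,\Omega_I^{-1}\Omega_S\Omega_I^{-1}\big).
\]
This completes the proof.\hfill$\square$

\subsection{Proof of Proposition \ref{global}}

Let $\Lambda(\theta)=\E[\ell_i^*(\theta)]$ and
$K=[\omega_L,A]\times[0,A]\times[0,1-1/A]$, with $A$ so large that $B\subset K$.
On $K$ we have $|\ell_i^*(\theta)|\le C(1+x_i^*+\sup_K\psi_i^*(\cdot))$, which is
integrable. By (E) and (\ref{init}), $\Lambda$ is continuous and
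$-L_n/n\to\Lambda$ uniformly on $K$ a.s. With $q=\psi_i^*/\psi_i^*(\theta)$,
\[
\Lambda(\theta)-\Lambda(\theta_0)=\E[q-1-\log q]\ge0 .
\]
Equality forces $\psi_i^*(\theta)=\psi_i^*$ a.s.\ for all $i$. Subtracting the two
recursions then gives $(\theta-\theta_0)'z_i=0$, so $\theta=\theta_0$ by
(\ref{indep}). Hence the minimum of $\Lambda$ over the compact set
$K\setminus\operatorname{int}B$ exceeds $\Lambda(\theta_0)$.

If $\theta\in\Theta\setminus K$, then $\omega>A$, $\alpha>A$ or $\beta>1-1/A$.
In these three cases $\psi_i(\theta)$ is at least $A$, $\omega_L+Ax_{i-1}$ or
$\omega_L\sum_{j=0}^{i-1}(1-1/A)^j$, respectively. Since
$\ell_i(\theta)\ge\log\psi_i(\theta)$, the ergodic theorem and (\ref{init}) give,
almost surely,
\[
\liminf_{n\to\infty}\ \inf_{\theta\in\Theta\setminus K}
\frac{-L_n(\theta)}{n}
\ \ge\ \min\big\{\log A,\ \E[\log(\omega_L+Ax_i^*)],\ \log(A\omega_L)\big\}.
\]
As $x_i^*>0$, the right-hand side tends to infinity with $A$. Choose $A$ so that
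it exceeds $\Lambda(\theta_0)$. Then a.s., for all large $n$, $L_n<L_n(\theta_0)$
everywhere on $\Theta\setminus B$. The claim follows from Theorem \ref{main}(a)
and $n(T)\to\infty$.\hfill$\square$

\end{document}
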